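# Short Proofs for RL-Tuned Language Models via Equal Reward Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Hong (2025) analyze language models trained by KL-regularized reinforcement learning through the energy-based form of the optimal policy. We give short, self-contained proofs of their two central theorems.

For instruction-tuned models, their main theorem on detailed balance follows from one identity with a symmetric right-hand side. The identity allows zero transition probabilities and gives a converse. It also corrects a factor of two in their formula for the potential. The symmetrization behind it comes from the theory of biased random walks.

For reasoning models, their Bernoulli formula for the KL divergence follows by splitting a sum into correct and incorrect answers. No calculus, chain rule or formula for the accuracy is needed. The proof covers both directions of the divergence, including the one that equals the suboptimality gap.

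## 1 Introduction

Reinforcement learning (RL) for large language models usually balances a reward against a KL penalty. The optimal policy is then the reference model multiplied by an exponential of the reward, which makes it an energy-based model (EBM). Tan and Hong (2025) draw two principal conclusions from this form. Their main structural result (Theorem 4.3) says that an instruction-tuned model satisfies detailed balance, a behavior reported experimentally by Song et al. (2025). Their Theorem 5.1 says that, for binary rewards, the KL divergence between the optimum and a policy on the training path depends only on the two accuracies. We prove both at full strength and keep their numbers.

Both proofs use the fact that outcomes with equal rewards receive equal exponential weights. For detailed balance, adding $2h(f)$ to the reward $h(g)-h(f)$ leaves the policy at $f$ unchanged and gives the transitions $f\to g$ and $g\to f$ the same reward. One identity then replaces the original expansion and regrouping of log-ratios. For reasoning models, all correct answers share one weight and all incorrect answers share another, so the divergence is a sum of two terms. The original proof instead computes four derivatives, changes variables, and integrates by partial fractions.

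The gain over other earlier work differs between the two theorems. For Theorem 5.1, we also remove the auxiliary steps used in the related 2026 arguments described below. For Theorem 4.3, our proof is shorter than the only proof of that statement known to us. However, it is essentially a known computation for biased random walks applied to this setting, and we do not claim to have simplified that computation itself.

## 2 Related Works

**Detailed balance under reweighting.** Lambiotte et al. (2011) represent a walk with vertex biases $\alpha_i$ on a symmetric graph $A_{ij}$ as an unbiased walk with symmetric weights $\alpha_iA_{ij}\alpha_j$. Zanella (2020, Section 2.1) uses the same symmetry to find the reversible measure of an informed MCMC proposal. Equation (5) below is this device, applied one pair of states at a time. Song and Zhu (2026) study language-model agents whose reward is a source term plus a destination term. They note that the source term cancels under normalization, and they obtain a potential in the limit $\beta\to0$ without assuming a reversible reference.

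**Binary rewards in reinforcement learning.** Dymetman (2026, Section 3.3) computes the partition function, the accuracy and its inverse explicitly, and gives the Bernoulli formula for the divergence of a tilted policy from its base model. Qu et al. (2026, Proposition A.7) show that tilting preserves the conditional distributions on successes and on failures, and then apply the chain rule for KL divergence. Our proof starts from the same cancellation as theirs, but it needs neither conditional distributions nor the chain rule. The underlying principle is that a sufficient statistic preserves divergence (Kullback and Leibler, 1951). We do not invoke any of these results in the proofs.

## 3 Preliminary

All state and output spaces are finite or countable, and terms of zero probability are omitted from expectations. Fix a prompt $x$, a reference model $\pi_{\rm ref}$, a real-valued reward $r$ and a coefficient $\beta>0$. The KL-regularized objective is

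$$
\mathcal J_x(\pi)=\mathbb E_{y\sim\pi(\cdot|x)}\left[r(x,y)-\beta\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\right].
$$

Its value is $-\infty$ if $\pi$ puts mass outside the support of $\pi_{\rm ref}$. Define

$$
\pi^*(y|x)=\frac{\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}}{Z(x)},\qquad
Z(x)=\sum_y\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}. \tag{1}
$$

As in Tan and Hong (2025), $Z(x)$ is taken to be finite. By (1), the quantity inside the expectation equals $\beta\log Z(x)-\beta\log(\pi/\pi^*)$. Hence

$$
\mathcal J_x(\pi)=\beta\log Z(x)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big). \tag{2}
$$

KL divergence is nonnegative and vanishes only for equal distributions, so $\pi^*$ is the unique maximizer. This derivation is standard (Korbak et al., 2022; Rafailov et al., 2023).

## 4 Detailed Balance of Instruction-Tuned Models

Let $\pi_{\rm pre}$ be a Markov kernel on a state space $\mathcal S$. The instruction-tuned model is the optimal policy with reference $\pi_{\rm pre}$. By (1), its transition kernel is

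$$
T(g|f)=\pi_{\rm inst}(g|f)=\frac{\pi_{\rm pre}(g|f)\,e^{r(f,g)/\beta}}{Z(f)}. \tag{3}
$$

Let $\mathcal E\subseteq\mathcal S\times\mathcal S$ be the set of pairs under consideration, each taken in both orders. The two hypotheses of Tan and Hong concern only these pairs.

**Assumption 4.1 (Potential-based reward).** There is a function $h:\mathcal S\to\mathbb R$ with $r(f,g)=h(g)-h(f)$ on $\mathcal E$.

**Assumption 4.2 (Reversible pretraining).** There is a function $p:\mathcal S\to(0,\infty)$ with $p(f)\,\pi_{\rm pre}(g|f)=p(g)\,\pi_{\rm pre}(f|g)$ on $\mathcal E$.

The original form of the second assumption is

$$
\log\frac{\pi_{\rm pre}(g|f)}{\pi_{\rm pre}(f|g)}=\log\frac{p_{\rm data}(g)}{p_{\rm data}(f)}.
$$

It implies ours, with $p=p_{\rm data}$ on the states occurring in $\mathcal E$ and $p=1$ elsewhere. Our form also permits both transition probabilities to vanish.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, put*

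$$
m(s)=p(s)\,Z(s)\,e^{2h(s)/\beta},\qquad V(s)=-\log m(s).
$$

*Then $m(f)\,T(g|f)=m(g)\,T(f|g)$ for every $(f,g)\in\mathcal E$. Equivalently, either both transition probabilities are zero, or both are positive and*

$$
\log\frac{T(g|f)}{T(f|g)}=V(f)-V(g). \tag{4}
$$

*Proof.* By (3) and Assumption 4.1,

$$
m(f)\,T(g|f)=\big[p(f)\,\pi_{\rm pre}(g|f)\big]\;e^{(h(f)+h(g))/\beta}. \tag{5}
$$

Exchanging $f$ and $g$ changes neither the exponential nor, by Assumption 4.2, the bracket. ∎

The same identity shows that the pretraining assumption is necessary.

**Corollary 4.4.** *Under Assumption 4.1, $T$ satisfies detailed balance on $\mathcal E$ for some positive weight function if and only if $\pi_{\rm pre}$ does.*

*Proof.* The map $p\mapsto m=pZe^{2h/\beta}$ is a bijection on positive functions, and (5) holds for every $p$. Its left side is symmetric exactly when the bracket is. ∎

Written out, the potential is

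$$
V(s)=-\frac{2h(s)}{\beta}-\log p(s)-\log Z(s). \tag{6}
$$

The proof of Tan and Hong has $h$ in place of $2h$. It substitutes $h(g)-h(f)$ for $r(f,g)-r(g,f)$, which is twice as large. Their existence statement is unaffected, but their explicit potential need not satisfy (4).

For example, take $\mathcal S=\{0,1\}$, $\pi_{\rm pre}\equiv\frac12$, $p\equiv\frac12$, $\beta=1$, $h(0)=0$ and $h(1)=\log2$. Then

$$
Z(0)=\tfrac32,\qquad Z(1)=\tfrac34,\qquad T(1|0)=\tfrac23,\qquad T(0|1)=\tfrac13.
$$

Formula (6) gives $V(0)-V(1)=\log 2$, as (4) requires. With $h$ in place of $2h$, the difference would be $0$.

### 4.1 The Case of Repeated Self-Correction

Repeated self-correction corresponds to iterating $T$. Suppose that $\mathcal S$ is finite, that $\mathcal E=\mathcal S\times\mathcal S$, and that $p$ sums to one. Put $M=\sum_s m(s)$ and $\pi=m/M$. Summing the balance relation over $f$ shows that $\pi$ is stationary.

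The proofs that Tan and Hong give for KL monotonicity, hitting times and spectral convergence do not use the explicit formula for $V$. They therefore apply to (6) under their stated hypotheses, and we do not repeat them. Identity (5) adds a precise sense in which $\pi$ favors states of high quality $h$.

**Proposition 4.5 (Gain in stationary quality).** *Let $Q(f,g)=\pi(f)T(g|f)$ and $Q_0(f,g)=p(f)\pi_{\rm pre}(g|f)$. Then*

$$
\mathbb E_\pi[h]-\mathbb E_p[h]=\frac\beta2\Big(\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|Q)\Big)\ge0 .
$$

*Proof.* By symmetry, both marginals of $Q$ are $\pi$ and both marginals of $Q_0$ are $p$. By (5), the two laws have the same support, on which $\log(Q/Q_0)=(h(f)+h(g))/\beta-\log M$. Thus

$$
\mathrm{KL}(Q\|Q_0)=\tfrac2\beta\,\mathbb E_\pi[h]-\log M,\qquad
\mathrm{KL}(Q_0\|Q)=\log M-\tfrac2\beta\,\mathbb E_p[h].
$$

Adding these equations proves the claim. ∎

This is the usual relation between reward gain and symmetrized KL divergence, here applied to pairs of states. Song and Zhu (2026) use it for individual rows of the kernel.

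## 5 Accuracy of Reasoning Models

In RL with verifiable rewards, the reference is $\pi_{\rm inst}$ and $r(x,y)\in\{0,1\}$. The setting of Tan and Hong has three ingredients.

- **Path.** For $\lambda\in\mathbb R$, let $\pi_\lambda(y|x)=\pi_{\rm inst}(y|x)\,e^{\lambda r(x,y)}/Z_\lambda(x)$, where $Z_\lambda(x)$ is the normalizer.
- **Accuracy.** $R_\lambda(x)$ is the probability that $r(x,y)=1$ under $\pi_\lambda(\cdot|x)$.
- **Target.** By (1), the optimum is $\pi_{\rm reas}=\pi_{1/\beta}$, with accuracy $R_{\rm reas}=R_{1/\beta}$.

Write $D_{\rm Bern}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, where a term with zero coefficient is omitted.

**Theorem 5.1.** *For every prompt $x$ and all $\mu,\lambda\in\mathbb R$,*

$$
\mathrm{KL}\big(\pi_\mu(\cdot|x)\,\|\,\pi_\lambda(\cdot|x)\big)=D_{\rm Bern}\big(R_\mu(x)\,\|\,R_\lambda(x)\big).
$$

*In particular, $\mathrm{KL}\big(\pi_{\rm reas}(\cdot|x)\,\|\,\pi_\lambda(\cdot|x)\big)=D_{\rm Bern}\big(R_{\rm reas}(x)\,\|\,R_\lambda(x)\big)$.*

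*Proof.* Suppress $x$. On each class $Y_i=\{y:r(y)=i\}$, the definition of the path gives $\pi_\mu=c_i\pi_\lambda$ for a constant $c_i>0$. Summing over the class gives $\pi_\mu(Y_i)=c_i\pi_\lambda(Y_i)$. Therefore, with sums over the classes of positive mass,

$$
\mathrm{KL}(\pi_\mu\|\pi_\lambda)=\sum_i\pi_\mu(Y_i)\log c_i=\sum_i\pi_\mu(Y_i)\log\frac{\pi_\mu(Y_i)}{\pi_\lambda(Y_i)}=D_{\rm Bern}(R_\mu\|R_\lambda).\qquad∎
$$

The proof includes prompts of accuracy $0$ or $1$, where the original change of variables would divide by $R_\lambda(1-R_\lambda)=0$. It also allows the two policies to be interchanged. This matters because the objective gap in (2) involves $\mathrm{KL}(\pi_\lambda\|\pi_{\rm reas})$, whereas the original theorem evaluates $\mathrm{KL}(\pi_{\rm reas}\|\pi_\lambda)$.

**Corollary 5.2.** *Let $\mathcal J=\mathbb E_{x\sim\mathcal D}\,\mathcal J_x$ for a prompt distribution $\mathcal D$. Then*

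$$
\mathcal J(\pi_{\rm reas})-\mathcal J(\pi_\lambda)=\beta\,\mathbb E_{x\sim\mathcal D}\,D_{\rm Bern}\big(R_\lambda(x)\,\|\,R_{\rm reas}(x)\big).
$$

*Proof.* By (2), the gap at $x$ is $\beta\,\mathrm{KL}(\pi_\lambda(\cdot|x)\|\pi_{1/\beta}(\cdot|x))$. Apply Theorem 5.1 and average over $x$. ∎

### 5.1 The Path as a Gradient Flow

Theorem 5.1 takes the path $\pi_\lambda$ as given. Tan and Hong motivate it by the natural gradient flow

$$
\partial_t\log\pi_t(y)=r(y)-\beta\log\frac{\pi_t(y)}{\pi_{\rm inst}(y)}-k_t
$$

on the support of $\pi_{\rm inst}$, started at $\pi_{\rm inst}$. Here $t$ denotes time, $x$ is suppressed, and the scalar $k_t$ maintains normalization. For completeness we recall their integration, written so that $k_t$ cancels.

For two outputs $y,y'$ in the support, set

$$
u_t=\log\frac{\pi_t(y)}{\pi_{\rm inst}(y)}-\log\frac{\pi_t(y')}{\pi_{\rm inst}(y')}.
$$

Then $\dot u_t=r(y)-r(y')-\beta u_t$ and $u_0=0$. Hence $u_t=\lambda(t)\,(r(y)-r(y'))$, where $\lambda(t)=(1-e^{-\beta t})/\beta$. The policy at time $t$ is thus proportional to $\pi_{\rm inst}\,e^{\lambda(t)r}$, so Theorem 5.1 and Corollary 5.2 hold along the whole flow. We make no claim about the approximate entropy rule that Tan and Hong go on to derive.

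## 6 Conclusion

Each of the two central theorems of Tan and Hong (2025) reduces to one displayed identity. For instruction-tuned models, a shift of the reward gives a transition and its reverse the same exponential weight. This proves detailed balance and its converse, and identifies the correct potential.

For reasoning models, the likelihood ratio is constant on each of two classes of answers. This proves the Bernoulli formula in both directions and expresses the suboptimality gap exactly in terms of accuracies.
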